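\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\hdisc}{hdisc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\polylog}{polylog}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Price of Deletions in Online Discrepancy Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrepancy minimization when the columns of a matrix are inserted and deleted online, and the algorithm pays one unit of recourse whenever it changes the sign of a column. Nikolov, Tang, and Ullman showed that, with oblivious insertions only, no recourse is needed to stay within logarithmic factors of the $\ell_\infty$ hereditary discrepancy. We determine the exponent of the recourse that is needed once deletions are allowed.

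We give a deterministic algorithm that, in any norm, stays within a factor $\polylog(N)$ of the hereditary discrepancy of the current matrix with amortized recourse $\sqrt r\,\polylog(N)$. Here $N$ bounds the number of columns present at any time, and $r$ bounds their rank. Previous recourse bounds were linear in the dimension. This algorithm is not efficient; for the $\ell_\infty$ norm and oblivious adversaries we also give a polynomial time variant. In the other direction, we construct a real matrix with at most $N$ rows and columns on which every algorithm that is $N^{o(1)}$-competitive in $\ell_\infty$ has amortized recourse at least $N^{1/2-o(1)}$, even against an oblivious adversary.
\end{abstract}

\section{Introduction}

Suppose that a population has to be kept split into two groups that look alike, such as the two arms of a long-running experiment. Each member is described by a vector, a split is a choice of signs, and the groups look alike when the signed sum of the vectors is short. For a fixed population this is the basic problem of discrepancy theory. If members only join, it is the online version of that problem. But members also leave, and those who leave may all come from the same group. We must then move some of the remaining members to the other side. How many moves per update does it take to keep the split nearly as good as what can be guaranteed offline? We show that, in the worst case and up to lower order factors, the answer is the square root of the dimension.

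\subsection{Online Discrepancy Minimization}

We first fix some terminology. Let $\|\cdot\|$ be a norm on $\R^m$; the classical choice is $\ell_\infty$. A \emph{coloring} of an $m\times n$ matrix $A$ is a vector $x\in\{-1,+1\}^n$, and its discrepancy is $\|Ax\|$. Writing $A_U$ for the submatrix with columns in $U$, we define
\[
\disc(A)=\min_{x\in\{-1,+1\}^n}\|Ax\|,\qquad \hdisc(A)=\max_{U\subseteq[n]}\disc(A_U).
\]
The hereditary discrepancy $\hdisc(A)$ is the usual benchmark for coloring algorithms, beginning with the work of Bansal~\cite{Ban10}. For the $\ell_\infty$ norm it is closely tied to the factorization norm $\gamma_2(A)=\min\{\|L\|_{2\to\infty}\|R\|_{1\to2}:A=LR\}$, where $\|L\|_{2\to\infty}$ is the largest $\ell_2$ norm of a row of $L$, and $\|R\|_{1\to2}$ is the largest $\ell_2$ norm of a column of $R$. Matou\v{s}ek, Nikolov, and Talwar~\cite{MNT20} proved that
\begin{equation}\label{eq:mnt}
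\gamma_2(A)=O(\log 2m)\cdot\hdisc(A),\qquad \hdisc(A)=O(\sqrt{\log 2m})\cdot\gamma_2(A).
\end{equation}

In the online problem, introduced by Spencer~\cite{Spe77}, the columns arrive one at a time and each receives a permanent sign. An adaptive adversary can force the discrepancy to grow polynomially with time. Against an \emph{oblivious} adversary, who fixes the input in advance, columns of $\ell_2$ norm at most $1$ can be colored with logarithmic $\ell_\infty$ discrepancy~\cite{ALS21,KRR24}. Nikolov, Tang, and Ullman~\cite{NTU26} combined these results with an online factorization algorithm. They obtained, for every matrix, an online coloring whose $\ell_\infty$ discrepancy is within logarithmic factors of $\hdisc(A)$ with high probability.

\subsection{Discrepancy Minimization with Deletions}

We work in the fully dynamic model of Gupta, Gurunathan, Krishnaswamy, Kumar, and Singla~\cite{GGKKS22}. The matrix is initially empty, and each update inserts or deletes one column. Let $A_t$ be the matrix after $t$ updates. The algorithm knows an upper bound $N\ge2$ on the number of columns of $A_t$, and after update $t$ it outputs a coloring $x_t$ of $A_t$. The \emph{recourse} of an update is the number of surviving columns whose sign changes. The algorithm has \emph{amortized recourse} $\alpha$ if, for every $T$, the first $T$ updates have total recourse at most $\alpha T$ (in expectation, if it is randomized). It is \emph{$K$-competitive} if $\|A_tx_t\|\le K\hdisc(A_t)$ for all $t$.

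Gupta et al.\ gave an efficient algorithm with amortized recourse $O(m\log N)$ that works against adaptive adversaries. It maintains a tree of basic feasible solutions, and rounds the at most $m$ fractional variables at the root with an offline algorithm, whose discrepancy guarantee it inherits. Akbas and Sra~\cite{AS26} use a tree of the same kind to maintain constant $\ell_\infty$ discrepancy for columns of $\ell_2$ norm at most $1$, which is known as the Koml\'os setting. For incidence matrices of graphs, Gupta et al.\ reduced the recourse to $\polylog(m)$. For the Koml\'os setting, they pointed out that polylogarithmic discrepancy was not known to be achievable even with recourse $o(m)$.

\subsubsection{Upper Bounds}

Our main result reduces the dependence on the dimension to a square root, for all matrices and all norms.

\begin{theorem}\label{thm:main}
For every norm on $\R^m$ there is a deterministic algorithm with the following guarantees. On any sequence of updates in which every $A_t$ has at most $N$ columns and rank at most $r$, its amortized recourse is $O(\sqrt r\,\log^{11}N)$, and at every time $t$
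\[
\|A_tx_t\|=O(\log^9N)\cdot\hdisc(A_t).
\]
For the $\ell_\infty$ norm it also satisfies
\begin{equation}\label{eq:gamma2}
\|A_tx_t\|_\infty=O\big(\log^5N\sqrt{\log 2m}\big)\cdot\gamma_2(A_t).
\end{equation}
\end{theorem}

Since the algorithm is deterministic, the guarantees hold against an adversary who sees every coloring before choosing the next update. In the Koml\'os setting we have $\gamma_2(A_t)\le1$ and $r\le m$. The theorem then gives polylogarithmic discrepancy with recourse $\sqrt m\,\polylog(N)$, so sublinear recourse is possible in the model of~\cite{GGKKS22}.

Theorem~\ref{thm:main} makes no claim about running time. Against oblivious adversaries the algorithm can be made efficient, counting arithmetic operations on real numbers at unit cost.

\begin{theorem}\label{thm:efficient}
For the $\ell_\infty$ norm there is a randomized algorithm that always satisfies~\eqref{eq:gamma2} and has expected amortized update time polynomial in $m$ and $N$. On any obliviously chosen sequence of updates in which every $A_t$ has at most $N$ columns and rank at most $r$, its amortized recourse is $O(\sqrt r\,\log^{11}N)$.
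\end{theorem}

Both theorems are proved in Sections~\ref{sec:spread} and~\ref{sec:reduction}. We have not optimized the powers of the logarithms.

\subsubsection{A Matching Lower Bound}

In Section~\ref{sec:lower} we show that the exponent $\frac12$ is optimal.

\begin{theorem}\label{thm:lower}
Let $N$ be large enough and let $1\le K\le N^{1/10}$. There is a real matrix $A$ with at most $N$ rows and columns such that the following holds for the $\ell_\infty$ norm. Suppose that a randomized algorithm satisfies $\E\|A_tx_t\|_\infty\le K\hdisc(A)$ at all times, on every oblivious sequence of insertions and deletions of columns of $A$. Then its amortized recourse is at least
\[
\sqrt N\cdot\exp\Big(-O\big(\sqrt{\log N\cdot\log(K\log N)}\big)\Big).
\]
\end{theorem}

The algorithm may know $A$ in advance, and is compared with the hereditary discrepancy of all of $A$. The bound is $N^{1/2-o(1)}$ whenever $K=N^{o(1)}$. Hence, in $\ell_\infty$, for every competitive ratio between that of Theorem~\ref{thm:main} and $N^{o(1)}$, the optimal amortized recourse is $N^{1/2\pm o(1)}$, whether the adversary is oblivious or adaptive.

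\paragraph{A Remark on Announced Deletions.} The cost in Theorem~\ref{thm:lower} comes from not knowing the future. Suppose that there are $T$ updates and each column arrives with its deletion time. We can cut its lifetime into $O(\log T)$ dyadic intervals, and color the columns assigned to an interval optimally when that interval begins. This standard scheme is $O(\log T)$-competitive and has amortized recourse $O(\log T)$.

\paragraph{A Remark on Special Classes of Matrices.} The matrix in Theorem~\ref{thm:lower} has nonzero entries of two very different magnitudes, and its columns are long compared with its $\gamma_2$ norm. The theorem therefore does not apply to set systems or to the Koml\'os setting, and we do not determine the optimal exponent there.

\subsection{Techniques}

Suppose that $A=LR$ has $n$ columns, and the columns of $R$ have norm at most $1$. Harshaw, S\"avje, Spielman, and Zhang~\cite{HSSZ24} showed how to use the Gram--Schmidt walk to sample colorings that behave like a Gaussian vector with covariance $(I+R^TR)^{-1}$. If the coloring really were this Gaussian, a deletion would be easy to handle. Conditioning the deleted coordinate to be zero moves the other coordinates by $O(1)$ in $\ell_2$, and so by $O(\sqrt n)$ in $\ell_1$. There are two obstacles to this plan. A coloring is a vertex of the cube, so each coordinate can move in only one direction. Also, an adaptive adversary can choose its deletions so that the surviving signs no longer look random.

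We replace randomness by a deterministic certificate. This is a set $Z$ of linear functionals, which we call \emph{tests}, such that $Z$ has small Gaussian width and the coloring is small on every test. Our main tool is an operation that we call \emph{flattening}, which projects each test onto a small cube $[-\eps,\eps]^n$ in the metric of the Gaussian. A fixed point argument shows that a coloring which passes the flattened tests is within $\ell_1$ distance about $1/\eps$ of a point \emph{inside the cube $[-1,1]^n$} which passes the original tests. Flattening is a contraction, so it does not increase Gaussian width. Flattened tests also have very small variance, so we can afford a union bound over all sets of columns that the adversary might delete.

We can therefore define tests recursively: a coloring passes the tests of level $j+1$ if it passes those of level $j$ and, after any set of deletions, it passes the flattened tests of level $j$. The width grows only by an additive constant per level. A binary counter ensures that $O(\log n)$ levels suffice. To replace $n$ by the rank, we work with sets of columns that have uniformly small leverage scores. We maintain such sets with the method of Bentley and Saxe~\cite{BS80}, which is also used in~\cite{NTU26}, and we eject and reinsert offending columns as~\cite{GGKKS22} do with the edges of expanders.

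For the lower bound we construct a matrix $A=B+\eta E$, where $B$ and $E$ are Boolean, $B$ has sparse rows, $\eta$ is about $N^{-1/2}$, and the hereditary discrepancy of $A$ is much smaller than that of $B$. A good coloring of $A$ must leave a typical row of $B$ unbalanced, and cancel the imbalance with the tiny entries. The adversary deletes the support of a random row of $B$, and undoing the cancellation then takes at least about $1/\eta$ sign changes. That tiny entries can greatly reduce a factorization norm is familiar from the work of Drury~\cite{Dru70} and M\'ela~\cite{Mel82} on Sidon sets. To reach $\eta=N^{-1/2+o(1)}$ we carry out their interpolation idea in Delsarte's scheme of bilinear forms~\cite{Del78}.

\section{Preliminaries}

\subsection{Notational Conventions}

Throughout, $\Lambda=\log_2(2N)\ge2$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. If $W\subseteq U$, vectors and matrices indexed by $W$ are regarded as indexed by $U$ by padding them with zeros. For a nonempty compact set $Z=-Z\subseteq\R^U$ of tests, we define the seminorm
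\[
\|w\|_Z=\max_{z\in Z}\ip zw .
\]

\subsection{Matrix Factorization Norms}

For a matrix $L$ with $m$ rows let $\ell(L)=(\E\|Lg\|^2)^{1/2}$, where $g$ is a standard Gaussian vector, and let
\[
\gamma_\ell(A)=\inf\{\ell(L):A=LR,\ \|R\|_{1\to2}\le1\}.
\]
We use the following standard facts.
\begin{itemize}
\item We have $\|Lv\|\le\ell(L)\|v\|_2$. In particular, every column $a$ of $A$ satisfies $\|a\|\le\gamma_\ell(A)$.
\item Removing columns increases neither $\gamma_\ell(A)$ nor $\gamma_2(A)$.
\item The inner dimension of a factorization $A=LR$ can be reduced to $\rank(A)$ without increasing $\ell(L)$, $\|L\|_{2\to\infty}$, or $\|R\|_{1\to2}$. (Project the columns of $R$ onto the row space of $L$, and then restrict $L$ to their span.)
\item For the $\ell_\infty$ norm, $\ell(L)\lesssim\sqrt{\log 2m}\,\|L\|_{2\to\infty}$. Hence $\gamma_\ell(A)\lesssim\sqrt{\log 2m}\,\gamma_2(A)$.
\item A factorization achieving $\gamma_2(A)$ within a factor of $2$ can be found in polynomial time by semidefinite programming.
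\end{itemize}
Dadush, Nikolov, Talwar, and Tomczak-Jaegermann compared both $\gamma_\ell$ and $\hdisc$ with the vector balancing constant. Their results, applied in the column span of $A$, give the following.

\begin{theorem}[\cite{DNTT18}]\label{thm:dntt}
For every norm and every matrix $A$ of rank $r\ge1$, we have $\gamma_\ell(A)\lesssim\log^{3.5}(2r)\cdot\hdisc(A)$.
\end{theorem}

\subsection{Gaussian and Subgaussian Vectors}

A random vector $y$ is \emph{$\sigma$-subgaussian} if $\E e^{\ip\theta y}\le e^{\sigma^2\|\theta\|_2^2/2}$ for all $\theta$. Such a vector has mean zero, and satisfies $\Pr[|\ip\theta y|>a\|\theta\|_2]\le2e^{-a^2/(2\sigma^2)}$. We need three classical results; see~\cite[Chapters 5, 7, and 8]{Ver18}.
\begin{itemize}
\item \emph{Sudakov--Fernique inequality.} If $(X_z)$ and $(Y_z)$ are centered Gaussian processes with $\E(X_z-X_{z'})^2\le\E(Y_z-Y_{z'})^2$ for all $z,z'$, then $\E\sup_zX_z\le\E\sup_zY_z$.
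\item \emph{Gaussian concentration.} If $g$ is a centered Gaussian vector and $\E\ip zg^2\le v$ for all $z\in Z$, then $\Pr[\|g\|_Z>\E\|g\|_Z+a]\le e^{-a^2/(2v)}$ for all $a\ge0$.
\item \emph{Talagrand's comparison inequality.} If $y$ is $\sigma$-subgaussian and $g$ is a standard Gaussian vector, then $\E\|y\|_Z\lesssim\sigma\,\E\|g\|_Z$.
\end{itemize}
Our rounding tool is the Gram--Schmidt walk of Bansal, Dadush, Garg, and Lovett.

\begin{theorem}[\cite{BDGL19}]\label{thm:gsw}
There is a polynomial time randomized algorithm that, given a matrix $V$ with $n$ columns of $\ell_2$ norm at most $1$ and a point $w\in[-1,1]^n$, outputs $x\in\{-1,+1\}^n$ such that $V(x-w)$ is $\sqrt{40}$-subgaussian.
\end{theorem}

\section{Balancing Spread Sets under Deletions}\label{sec:spread}

In this section we solve a special case with deletions only. Fix a matrix $L$ with $\ell(L)\le1$, a matrix $R$ with $n\le N$ columns and $\|R\|_{1\to2}\le1$, and a parameter $\tau\in[1/n,1]$. Let $s=\sqrt{n\tau}\ge1$.

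For $U\subseteq[n]$, let $\Pi_U$ be the orthogonal projection of $\R^U$ onto the row space of $R_U$. The \emph{leverage score} of $i$ in $U$ is $(\Pi_U)_{ii}$. We call $U$ \emph{spread} if all its leverage scores are at most $\tau$.

\begin{lemma}\label{lm:core}
There is a deterministic algorithm that receives online a chain $U_0\supsetneq U_1\supsetneq\cdots$ of spread sets and, on receiving $U_t$, outputs $x_t\in\{-1,+1\}^{U_t}$ with $\|LR_{U_t}x_t\|\lesssim\Lambda^4$. Its total recourse is $O(\Lambda^7sn)$.
\end{lemma}

For the rest of the section we set
\[
H=C\Lambda^2,\qquad \lambda=4H^2,\qquad \rho=9\Lambda^2Hs,
\]
where $C$ is a large enough absolute constant.

\subsection{A Gaussian Model for Colorings}

For a spread set $U$ define
\[
G_U=\tfrac12\big(\tau^{-1}\Pi_U+R_U^TR_U\big),\qquad M_U=I+\lambda^{-1}G_U,\qquad \Sigma_U=M_U^{-1},
\]
and let $g_U$ be a centered Gaussian vector with covariance $\Sigma_U$. The diagonal entries of $G_U$ are at most $1$. We first bound the effect of deletions on this Gaussian.

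\begin{lemma}\label{lm:delta}
Let $W\subseteq U$ be spread sets, let $k=|U\setminus W|$, and let $\Delta=\Sigma_U-\Sigma_W$. Then $0\preceq\Delta\preceq\Sigma_U\preceq I$, and $\sum_{i\in W}\sqrt{\Delta_{ii}}\le s\sqrt k$.
\end{lemma}
\begin{proof}
For $w\in\R^W$, the number $\|\Pi_Uw\|_2$ is the least norm of a vector $w'\in\R^U$ with $R_Uw'=R_Ww$, so it is at most $\|\Pi_Ww\|_2$. Thus $w^TM_Uw\le w^TM_Ww$, and for every $z\in\R^U$,
\[
z^T\Sigma_Uz=\max_{w\in\R^U}\big(2\ip zw-w^TM_Uw\big)\ge\max_{w\in\R^W}\big(2\ip zw-w^TM_Ww\big)=z^T\Sigma_Wz .
\]
This shows $\Delta\succeq0$. The other two matrix inequalities are immediate.

Let $T_U=I-\Sigma_U$, as an operator on $\R^U$. It vanishes on the kernel of $R_U$. On a right singular vector of $R_U$ with singular value $\sigma>0$, it has eigenvalue $1-(1+(\tau^{-1}+\sigma^2)/(2\lambda))^{-1}$, which lies in $(0,1)$ and increases with $\sigma$. Hence $T_U\preceq\Pi_U$. Since removing columns does not increase any singular value, we also have $\tr T_W\le\tr T_U$. Therefore
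\[
\sum_{i\in W}\Delta_{ii}=\tr T_W-\tr T_U+\sum_{i\in U\setminus W}(T_U)_{ii}\le\tau k,
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|$. The set $Z_0(U)$ of \emph{basic tests} is the convex hull of the vectors $R_U^TL^Ty/\sqrt{2\lambda}$ with $\|y\|_*\le1$ and the vectors $\pm G_Ue_i/\sqrt\lambda$ with $i\in U$. Thus
\begin{equation}\label{eq:basic}
\|w\|_{Z_0(U)}=\max\Big\{\frac{\|LR_Uw\|}{\sqrt{2\lambda}},\ \frac{\|G_Uw\|_\infty}{\sqrt\lambda}\Big\}.
\end{equation}
The first term controls the discrepancy. The second will keep our updates inside the cube.

\begin{lemma}\label{lm:basic}
For a spread set $U$, every $z\in Z_0(U)$ satisfies $z^T\Sigma_Uz\le1$ and $\|\Sigma_Uz\|_1\le3Hs$. Moreover, $\E\|g_U\|_{Z_0(U)}\le2\Lambda$.
\end{lemma}
\begin{proof}
By convexity it suffices to prove the first two bounds for the generators of $Z_0(U)$. We have $\|L^Ty\|_2\le\ell(L)\le1$ and $G_Ue_ie_i^TG_U\preceq(G_U)_{ii}G_U\preceq G_U$. So every generator satisfies $zz^T\preceq G_U/\lambda\preceq M_U$, which gives $z^T\Sigma_Uz\le1$. Every generator lies in the row space of $R_U$. This space is invariant under $\Sigma_U$, and the eigenvalues of $\Sigma_U$ on it are at most $2\lambda\tau$. Hence $\|\Sigma_Uz\|_2^2\le2\lambda\tau$, and $\|\Sigma_Uz\|_1\le\sqrt{2\lambda}\,s\le3Hs$.

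The covariance of $R_Ug_U/\sqrt{2\lambda}$ is at most $I$, so for $w=g_U$ the first term in~\eqref{eq:basic} has expectation at most $\ell(L)\le1$. The second is the largest absolute value of at most $n$ centered Gaussians of variance at most $1$. The expectation of the maximum is therefore at most $1+\sqrt{2\ln(2n)}\le2\Lambda$.
\end{proof}

The next lemma says that rounding errors are no worse than $g_U$.

\begin{lemma}[Rounding]\label{lm:round}
There is an absolute constant $C_0$ with the following property. Let $U$ be spread, let $w\in[-1,1]^U$, $x\in\{-1,+1\}^U$, and let $Z=-Z\subseteq\R^U$ be compact. Then there is $x'\in\{-1,+1\}^U$ with
\[
\|x'-w\|_Z\le C_0\,\E\|g_U\|_Z\qquad\text{and}\qquad\|x'-x\|_1\le3\|w-x\|_1 .
\]
\end{lemma}
\begin{proof}
The columns of $M_U^{1/2}$ have norm at most $\sqrt2$. By Theorem~\ref{thm:gsw} there is a random coloring $x'$ for which $M_U^{1/2}(x'-w)$ is $\sqrt{80}$-subgaussian. Talagrand's inequality, applied to the set $\Sigma_U^{1/2}Z$, gives $\E\|x'-w\|_Z\lesssim\E\|g_U\|_Z$. Since $M_U$ is invertible, $\E x'=w$. Since $x$ is a vertex of the cube, it follows that $\E\|x'-x\|_1=\|w-x\|_1$. By Markov's inequality, with positive probability neither quantity exceeds three times its mean.
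\end{proof}

\subsection{Flattening Tests}

Fix a spread set $U$ and $\eps>0$. For $z\in\R^U$ define
\[
u(z)=\operatorname*{arg\,min}_{\|u\|_\infty\le\eps}\,(z-u)^T\Sigma_U(z-u),\qquad \nu(z)=\Sigma_U\big(z-u(z)\big).
\]
The map $z\mapsto u(z)$ is the projection onto a convex set in the inner product given by $\Sigma_U$, so it is a contraction in the corresponding norm. Its optimality conditions say that
\begin{equation}\label{eq:kkt}
u(z)_i=\eps\sign\nu(z)_i\quad\text{whenever }\nu(z)_i\ne0 .
\end{equation}
The \emph{flattening} of a compact convex set $Z=-Z$ is
\[
F_{U,\eps}(Z)=\{u(z):z\in Z,\ \|\nu(z)\|_1\le4H\}.
\]
This set is compact and symmetric, and contains $0$. The following lemma is the main step of the proof.

\begin{lemma}[Repair]\label{lm:repair}
Let $Z\supseteq Z_0(U)$ be compact, convex, and symmetric. If $x\in\{-1,+1\}^U$ satisfies $\|x\|_{F_{U,\eps}(Z)}\le h\le H$, then there is $w\in[-1,1]^U$ with $\|w\|_Z\le h$ and $\|w-x\|_1\le4H/\eps$.
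\end{lemma}
\begin{proof}
We drop the subscript $U$. We first define a candidate $w(z)$ for each single test $z\in Z$. Write $u=u(z)$ and $\nu=\nu(z)$, and let $P$ be the diagonal matrix with entries $p_i=|\nu_i|/\eps$. By~\eqref{eq:kkt} we have $Pu=\nu$ and $\ip u\nu=\eps\|\nu\|_1$. In particular, $z=u+M\nu=(I+MP)u$. The matrix $I+PM=(\Sigma+P)M$ is invertible, so we can set
\[
w(z)=(I+PM)^{-1}\Big(x-\frac{\nu}{2\eps}\Big).
\]
This is a continuous function of $z$, and
\begin{equation}\label{eq:identity}
\ip z{w(z)}=\ip u{(I+PM)w(z)}=\ip ux-\tfrac12\|\nu\|_1 .
\end{equation}

Next we find a test that is the worst test for its own candidate. Let
\[
\phi(z)=\min\Big\{1,\max\Big\{0,\,2-\frac{\|\nu(z)\|_1}{2H}\Big\}\Big\},\qquad f(z)=\phi(z)\,w(z)-(1-\phi(z))\,z .
\]
The map sending $z\in Z$ to the Euclidean projection of $z+f(z)$ onto $Z$ is continuous. By Brouwer's theorem it has a fixed point $z$, which satisfies
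\begin{equation}\label{eq:vi}
\ip{z'-z}{f(z)}\le0\qquad\text{for all }z'\in Z .
\end{equation}
Let $w=w(z)$. Taking $z'=0$ gives $\phi(z)\ip zw\ge(1-\phi(z))\|z\|_2^2$. If $\phi(z)=0$, this forces $z=0$, which is impossible because $\phi(0)=1$. So $\phi(z)>0$. It follows that $\ip zw\ge0$ and $\|\nu\|_1<4H$, and hence $u\in F_{U,\eps}(Z)$. Now~\eqref{eq:identity} gives
\[
0\le\ip zw\le h-\tfrac12\|\nu\|_1 .
\]
Therefore $\|\nu\|_1\le2H$, so $\phi(z)=1$ and $f(z)=w$. By~\eqref{eq:vi}, $\|w\|_Z=\ip zw\le h$.

It remains to check that $w$ lies in the cube. The $i$-th coordinate of the equation defining $w$ reads
\[
(1+p_i)\,w_i=x_i-p_i\Big(\tfrac12\sign\nu_i+\frac{(Gw)_i}{\lambda}\Big).
\]
Since $Z\supseteq Z_0(U)$, we have $|(Gw)_i|/\lambda\le H/\sqrt\lambda=\frac12$. So $w_i$ is a weighted average of $x_i$, with weight $1$, and a number in $[-1,1]$, with weight $p_i$. Thus $|w_i|\le1$ and $|w_i-x_i|\le2p_i$. Summing over $i$ gives $\|w-x\|_1\le2\|\nu\|_1/\eps\le4H/\eps$.
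\end{proof}

\subsection{Tests against Future Deletions}

Let $J=\lfloor\log_2n\rfloor+1\le\Lambda$. For spread sets $U$ and $0\le j<J$, define recursively
\begin{equation}\label{eq:recursion}
Z_{j+1}(U)=\conv\Big(Z_j(U)\ \cup\bigcup_{W\subsetneq U\text{ spread}}F_{W,\,1/(\rho|U\setminus W|)}\big(Z_j(W)\big)\Big).
\end{equation}
These sets are compact, convex, and symmetric, and they increase with $j$. Although the union ranges over exponentially many sets, the Gaussian width hardly grows.

\begin{lemma}\label{lm:width}
For every spread set $U$ and every $0\le j\le J$, we have $\E\|g_U\|_{Z_j(U)}\le6\Lambda$.
\end{lemma}
\begin{proof}
Let $b_j=3Hs+j(4H+2s)$ and $\omega_j=2\Lambda+4j$. For $j\le J$ we have $b_j\le9\Lambda Hs=\rho/\Lambda$ and $\omega_j\le6\Lambda$. We prove by induction on $j$ that, for all spread $U$ and all $z\in Z_j(U)$,
\[
\text{(a) }\ \|\Sigma_Uz\|_1\le b_j,\qquad\text{(b) }\ z^T\Sigma_Uz\le1,\qquad\text{(c) }\ \E\|g_U\|_{Z_j(U)}\le\omega_j .
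\]
The case $j=0$ is Lemma~\ref{lm:basic}. For the inductive step, fix a spread set $W\subsetneq U$. Let $k=|U\setminus W|$, $\eps=1/(\rho k)$, $\Delta=\Sigma_U-\Sigma_W$, and $F=F_{W,\eps}(Z_j(W))$.

Take a test $u=u(z)\in F$. Since $\Sigma_Wu=\Sigma_Wz-\nu(z)$, we have $\|\Sigma_Wu\|_1\le b_j+4H$. The vector $u$ is supported on $W$ and $\|u\|_\infty\le\eps$, so Lemma~\ref{lm:delta} and the triangle inequality give $(u^T\Delta u)^{1/2}\le\eps s\sqrt k$. To bound $\|\Delta u\|_1$, we use $|(\Delta u)_i|\le\sqrt{\Delta_{ii}}\,(u^T\Delta u)^{1/2}$ on $W$, and $\|\Delta u\|_2\le(u^T\Delta u)^{1/2}$ on the other $k$ coordinates. This gives
\[
\|\Delta u\|_1\le(s\sqrt k+\sqrt k)\cdot\eps s\sqrt k\le\frac{2s^2}{\rho}\le2s .
\]
Hence $\|\Sigma_Uu\|_1\le b_{j+1}$, and consequently
\begin{equation}\label{eq:variance}
u^T\Sigma_Uu\le\|u\|_\infty\|\Sigma_Uu\|_1\le\frac{b_{j+1}}{\rho k}\le\frac1{\Lambda k}.
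\end{equation}
Properties (a) and (b) are preserved by convex hulls, so they hold for $j+1$.

For (c), note that $g_U$ is distributed as $g_W+g'$, where $g'$ is an independent centered Gaussian with covariance $\Delta$. Flattening is a contraction in the norm given by $\Sigma_W$, so the Sudakov--Fernique inequality gives $\E\|g_W\|_F\le\E\|g_W\|_{Z_j(W)}\le\omega_j$. Also, $\E\|g'\|_F\le\eps\sum_{i\in W}\sqrt{\Delta_{ii}}\le1$. Thus $\E\|g_U\|_F\le\omega_j+1$.

We now apply Gaussian concentration to each set in the union~\eqref{eq:recursion}, using (b) for $Z_j(U)$ and~\eqref{eq:variance} for the others. There are at most $n^k\le e^{\Lambda k}$ sets $W$ with $|U\setminus W|=k$. So for all $a\ge2$,
\[
\Pr\big[\|g_U\|_{Z_{j+1}(U)}>\omega_j+1+a\big]\le e^{-a^2/2}+\sum_{k\ge1}e^{\Lambda k}e^{-a^2\Lambda k/2}\le3e^{-a^2/4}.
\]
Since $\int_2^\infty3e^{-a^2/4}\,da<1$, we conclude that $\E\|g_U\|_{Z_{j+1}(U)}\le\omega_j+4=\omega_{j+1}$.
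\end{proof}

\subsection{The Deterministic Algorithm}

Each rounding step adds some error, so we do not compute $x_t$ from $x_{t-1}$. For $t\ge1$, let $2^{j(t)}$ be the largest power of $2$ dividing $t$, and call $t^-=t-2^{j(t)}$ the \emph{parent} of $t$. Set $j(0)=J$. Every index in the chain satisfies $t\le n<2^J$, so $j(t^-)>j(t)$. Let $\beta(t)\le\Lambda$ be the number of ones in the binary expansion of $t$; then $\beta(t^-)=\beta(t)-1$.

Let $k_t=|U_{t^-}\setminus U_t|$, and let $c_t$ be the number of elements of $U_t$ on which $x_t$ and $x_{t^-}$ differ. We claim that
\begin{equation}\label{eq:counter}
\text{total recourse}\le2\sum_{t\ge1}c_t,\qquad\sum_{t\ge1}k_t\le\Lambda n .
\end{equation}
Indeed, in the sequence $t-1,t-2,t-4,\ldots,t^-$ each term is the parent of the one before it. So the recourse at step $t$ is at most $c_t+\sum_{0\le i<j(t)}c_{t-2^i}$. A given $c_{t'}$ appears in the last sum only when $t=t'+2^{j(t')}$, which proves the first inequality. The second holds because the intervals $(t^-,t]$ with a given value of $j(t)$ are disjoint.

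\begin{proof}[Proof of Lemma~\ref{lm:core}]
We maintain the invariant
\begin{equation}\label{eq:invariant}
\|x_t\|_{Z_{j(t)}(U_t)}\le6C_0\Lambda\,(1+\beta(t)).
\end{equation}
The right hand side is at most $H$ if $C\ge12C_0$. We obtain $x_0$ by applying Lemma~\ref{lm:round} to $w=0$, and it satisfies~\eqref{eq:invariant} by Lemma~\ref{lm:width}. On receiving $U_t$ with $t\ge1$, we do the following.
\begin{enumerate}
\item Let $x$ be the restriction of $x_{t^-}$ to $U_t$. Let $Z=Z_{j(t)}(U_t)$ and $\eps=1/(\rho k_t)$.
\item Apply Lemma~\ref{lm:repair} to $x$, with $h=6C_0\Lambda\beta(t)$, to obtain $w\in[-1,1]^{U_t}$.
\item Apply Lemma~\ref{lm:round} to $w$, $x$, and $Z$, and output the result as $x_t$.
\end{enumerate}
Since $j(t^-)\ge j(t)+1$, the set $Z_{j(t^-)}(U_{t^-})$ contains $F_{U_t,\eps}(Z)$. So the invariant at time $t^-$ supplies the hypothesis needed in step~2. We get $\|w\|_Z\le h$, and step~3 adds at most $6C_0\Lambda$ by Lemma~\ref{lm:width}. This proves~\eqref{eq:invariant} at time $t$.

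By~\eqref{eq:basic} and~\eqref{eq:invariant}, $\|LR_{U_t}x_t\|\le\sqrt{2\lambda}\,H\lesssim\Lambda^4$. Moreover, $c_t=\frac12\|x_t-x\|_1\le6H\rho k_t$. By~\eqref{eq:counter}, the total recourse is at most $12H\rho\Lambda n\lesssim\Lambda^7sn$.
\end{proof}

\subsection{An Efficient Algorithm for Oblivious Adversaries}

When the chain is fixed in advance, only the basic tests are needed, and the repair can be a linear map.

\begin{lemma}\label{lm:efficient}
Suppose that the norm is $\ell_\infty$ and that, in addition, $\|L\|_{2\to\infty}\le1/\sqrt{\log_2(2m)}$. There is a randomized algorithm running in expected polynomial time that always achieves the discrepancy bound of Lemma~\ref{lm:core}. On every chain fixed in advance, its expected total recourse is $O(\Lambda^3sn)$.
\end{lemma}
\begin{proof}
To round a point of $[-1,1]^W$, we run the Gram--Schmidt walk with the matrix $M_W^{1/2}/\sqrt2$. We obtain $x_0$ by rounding $0$. At step $t\ge1$, let $U=U_{t^-}$, $W=U_t$, $x=x_{t^-}$, and $\Delta=\Sigma_U-\Sigma_W$. Let $P$ be the diagonal matrix with entries $p_i=2H\sqrt{\Delta_{ii}}$ for $i\in W$. We compute
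\[
w=(I+PM_W)^{-1}\,\Sigma_WM_Ux\in\R^W
\]
and round $w$ to obtain $x_t$. Before rounding we check conditions (i) and (ii) below, and after every rounding we check (iii):
\[
\text{(i) }\ |(\Delta M_Ux)_i|\le p_i/2\ \text{ for all }i\in W,\qquad\text{(ii) }\ \|w\|_{Z_0(W)}\le H,\qquad\text{(iii) }\ \|x_t\|_{Z_0(U_t)}\le H .
\]
Once a check fails, we color the current set and all later sets from scratch, each time rounding $0$ repeatedly until (iii) holds. Thus the discrepancy bound always holds.

Since $\Sigma_WM_Ux=x-\Delta M_Ux$, for $i\in W$ we have
\[
(1+p_i)\,w_i=x_i-(\Delta M_Ux)_i-p_i\,(G_Ww)_i/\lambda .
\]
As in Lemma~\ref{lm:repair}, conditions (i) and (ii) imply $|w_i|\le1$ and $|w_i-x_i|\le2p_i$. So the rounding is well defined, and the conditional expectation of $c_t$ is at most $\sum_ip_i\le2Hs\sqrt{k_t}$ by Lemma~\ref{lm:delta}. By~\eqref{eq:counter}, the expected recourse before the first failure is $O(Hs\Lambda n)$.

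To bound the probability of failure, consider the process without checks, in which we set $x_t=w$ whenever $w$ is outside the cube. It agrees with the algorithm until the first failure. We have
\[
M_W^{1/2}w=\big(I+M_W^{1/2}PM_W^{1/2}\big)^{-1}\big(\Sigma_W^{1/2}M_U^{1/2}\big)\,M_U^{1/2}x .
\]
The two matrices applied to $M_U^{1/2}x$ depend only on the chain, and both have operator norm at most $1$, because $P\succeq0$ and $\Sigma_W\preceq\Sigma_U$. Rounding adds a vector that is conditionally $\sqrt{80}$-subgaussian. By induction, $M_W^{1/2}w$ and $M_W^{1/2}x_t$ are $\sigma$-subgaussian with $\sigma^2=80(1+\beta(t))\le160\Lambda$.

Now $\|M_U^{1/2}\Delta e_i\|_2^2\le\Delta_{ii}$, because $\Delta\preceq\Sigma_U$. The basic tests $z=G_We_i/\sqrt\lambda$ satisfy $z^T\Sigma_Wz\le1$, and the $m$ tests given by the rows of $L$ satisfy $z^T\Sigma_Wz\le1/\log_2(2m)$. The subgaussian tail bound and a union bound therefore show that, for large enough $C$, each check fails with probability at most $N^{-5}$. The same bound applies to each attempt to color from scratch. There are at most $3(n+1)$ checks, so a failure occurs with probability at most $1/N$. It costs at most $n^2$ recourse in total, which contributes at most $n$ to the expectation.
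\end{proof}

\section{Reduction to Spread Sets}\label{sec:reduction}

We now prove Theorems~\ref{thm:main} and~\ref{thm:efficient}. We keep sets of columns spread by ejecting columns of large leverage. The number of ejections is controlled by a known bound on online leverage scores~\cite{CMP16}, in the form given for integer vectors by Woodruff and Yasuda~\cite{WY22}. We include the short proof.

\begin{lemma}\label{lm:leverage}
Let $v_1,\ldots,v_n\in\mathbb{Z}^d$ have $\ell_2$ norm at most $b$, where $b\ge1$. Let $\tau_i$ be the leverage score of $v_i$ among $v_1,\ldots,v_i$. Then $\sum_i\tau_i\le d+d\ln(nb^2)$.
\end{lemma}
\begin{proof}
Let $D_i$ be the product of the nonzero eigenvalues of $\sum_{j\le i}v_jv_j^T$, so that $D_0=1$ and $D_n\le(nb^2)^d$. If $v_i$ lies in the span of the earlier vectors, the matrix determinant lemma gives $D_{i-1}=(1-\tau_i)D_i$, and so $D_i\ge e^{\tau_i}D_{i-1}$. Otherwise $\tau_i=1$, and $D_i/D_{i-1}$ is the squared distance from $v_i$ to that span. The second case occurs at most $d$ times. The product of these squared distances is the Gram determinant of linearly independent integer vectors, and so is at least $1$. Multiplying over all $i$ gives the bound.
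\end{proof}

Fix a deterministic rule that assigns to each matrix $A$ a number $\gamma(A)$ and a factorization $A=\gamma(A)\,LR$ with $\ell(L)\le1$ and $\|R\|_{1\to2}\le1$. For Theorem~\ref{thm:main} we take $\gamma(A)\le2\gamma_\ell(A)$. For Theorem~\ref{thm:efficient} we rescale an approximately optimal $\gamma_2$ factorization, so that $L$ also satisfies the assumption of Lemma~\ref{lm:efficient} and $\gamma(A)\lesssim\sqrt{\log 2m}\,\gamma_2(A)$.

\begin{lemma}[Handling deletions]\label{lm:decremental}
Let $A$ have $n\le N$ columns and rank at most $r$. There is an algorithm that processes any sequence of deletions from $A$, and may itself eject at most $n/(8\Lambda)$ columns in total. At all times it maintains a coloring of the matrix $A'$ of remaining columns with discrepancy $O(\Lambda^4)\cdot\gamma(A')$. Its total recourse is $O(\Lambda^{9.5}\sqrt r\,n)$.
\end{lemma}
\begin{proof}
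The algorithm works in phases. At the start of a phase let $\gamma=\gamma(A')$. If $\gamma=0$, all remaining columns are zero and there is nothing more to do. Otherwise, call a column $a$ \emph{active} in this phase if $\|a\|\ge\gamma/N$. The other columns keep their signs, and contribute at most $\gamma$ to the discrepancy.

If there are $n'\ge1$ active columns, write their matrix as $\gamma LR$, with inner dimension $d\le\min\{r,n'\}$. Round the entries of $R$ towards zero to multiples of $N^{-2}$. This preserves $\|R\|_{1\to2}\le1$, and changes the discrepancy of any coloring by at most $\gamma n'\sqrt d/N^2\le\gamma$. Set
\[
\tau=\min\{1,\ 32d\Lambda^3/n'\}.
\]
At the start of the phase, and after each deletion of an active column, eject active columns with leverage score above $\tau$, one at a time, until the remaining active columns form a spread set. Color the resulting chain of spread sets using Lemma~\ref{lm:core} or Lemma~\ref{lm:efficient}. Whenever the remaining columns satisfy $\gamma(A')\le\gamma/2$, start a new phase. The discrepancy is then always $O(\Lambda^4)\cdot\gamma\lesssim\Lambda^4\gamma(A')$.

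A column $a$ is active only if $\|a\|\le\gamma\le N\|a\|$, and $\gamma$ at least halves between phases. So each column is active in at most $\Lambda$ phases, and the values $n'$ sum to at most $\Lambda n$.

A phase with $\tau=1$ ejects nothing. For any other phase, apply Lemma~\ref{lm:leverage} to the columns of $N^2R$, listing first those that survive the phase and then the others in reverse order of removal. The leverage scores at removal sum to at most $d(1+5\ln N)\le4d\Lambda$. So the phase ejects at most $4d\Lambda/\tau=n'/(8\Lambda^2)$ columns. Its recourse, including its first coloring, is $O(\Lambda^7\sqrt{n'\tau}\,n')\lesssim\Lambda^{8.5}\sqrt r\,n'$. Summing over the phases proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:efficient}]
We partition the columns into buckets $0,\ldots,\lceil\log_2N\rceil$, and run an instance of Lemma~\ref{lm:decremental} on each. There are at most $2\Lambda$ buckets. A deletion is passed to the bucket that holds the column.

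To \emph{place} a column, find the least $i$ such that this column and the columns in buckets $0,\ldots,i$ number at most $2^i$. Move all of them to bucket $i$, and start a new instance there. Inserted and ejected columns join a queue, and we place the queued columns one at a time until the queue is empty.

Suppose that $T$ updates and $I$ placements have occurred so far. By the minimality of $i$, at least half of the columns of a new instance have just been placed or have moved up from a lower bucket. Each placement accounts for at most $2\Lambda$ such moves, so the initial sizes of all instances sum to at most $4\Lambda I$. These instances eject at most $4\Lambda I/(8\Lambda)=I/2$ columns. Hence $I\le T+I/2$, that is, $I\le2T$. In particular, the queue always empties. The total recourse is
\[
O(\Lambda^{9.5}\sqrt r)\cdot4\Lambda I\lesssim\Lambda^{10.5}\sqrt r\,T .
\]

Each bucket is a submatrix of $A_t$. Summing over the buckets, the deterministic algorithm satisfies $\|A_tx_t\|\lesssim\Lambda^5\gamma_\ell(A_t)$. This gives~\eqref{eq:gamma2}, and Theorem~\ref{thm:dntt} gives the bound in terms of $\hdisc(A_t)$.

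The efficient algorithm satisfies~\eqref{eq:gamma2} in the same way. The buckets, phases, and ejections do not depend on the signs. So, for an oblivious adversary, every chain given to Lemma~\ref{lm:efficient} is fixed in advance, and the recourse bound holds in expectation.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Let $q$ be a prime, let $d\ge3$, and let $n=q^{d^2}$. Our matrices are $n\times n$, with rows and columns indexed by the $d\times d$ matrices over $\F_q$. Define
\[
p(\xi)=\prod_{i\in\{0,2,3,\ldots,d-1\}}\frac{\xi-q^{-i}}{q^{-1}-q^{-i}},\qquad A_{X,Y}=p\big(q^{-\rank(X-Y)}\big).
\]
Then $A=B+\eta E$, where $B$ is the indicator matrix of $\rank(X-Y)=1$, $E$ is the indicator matrix of $\rank(X-Y)=d$, and $\eta=p(q^{-d})$. We will use the inequality $\prod_{j\ge1}(1-q^{-j})\ge\frac14$.

\begin{lemma}\label{lm:easy}
We have $0<|\eta|\le2q^{-(d-1)(d-2)/2}$ and $\gamma_2(A)\le32q^{d-2}$.
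\end{lemma}
\begin{proof}
Directly from the definition,
\[
|\eta|=\frac{1-q^{-d}}{1-q^{-1}}\prod_{i=2}^{d-1}q^{1-i}\,\frac{1-q^{i-d}}{1-q^{1-i}}=\frac{1-q^{-d}}{1-q^{-1}}\;q^{-(d-1)(d-2)/2},
\]
since the numerators and the denominators in the product both run over $1-q^{-j}$ for $1\le j\le d-2$.

For a uniformly random $V\in\F_q^{d\times j}$ we have $\Pr[XV=YV]=q^{-j\rank(X-Y)}$. For fixed $V$, the indicator matrix of $XV=YV$ is a Gram matrix of unit vectors, so its $\gamma_2$ norm is at most $1$. As $\gamma_2$ is a norm, the matrix with entries $q^{-j\rank(X-Y)}$ also has $\gamma_2$ norm at most $1$. Hence $\gamma_2(A)$ is at most the sum of the absolute values of the coefficients of $p$, which is at most
\[
\frac{2}{1-q^{-1}}\prod_{i=2}^{d-1}\frac{q\,(1+q^{-i})}{1-q^{1-i}}\le4\cdot q^{d-2}\cdot2\cdot4.\qedhere
\]
\end{proof}

Without the small entries, the discrepancy can be larger by a factor of order $q$, even on average over the rows. To show this we use the volume argument of Lov\'asz, Spencer, and Vesztergombi~\cite{LSV86} in the $\ell_1$ norm.

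\begin{lemma}\label{lm:hard}
There is a set $D$ of columns such that $\frac1n\|B_Dx\|_1\ge q^{d-1}/350$ for every $x\in\{-1,+1\}^D$.
\end{lemma}
\begin{proof}
The matrix $B$ is symmetric, and the additive characters of $\F_q^{d\times d}$ form a basis of eigenvectors. Every rank one matrix can be written as $uv^T$ in exactly $q-1$ ways. So the character indexed by $\Xi\in\F_q^{d\times d}$ has eigenvalue
\[
\frac1{q-1}\sum_{v\ne0}\sum_{u\ne0}e^{2\pi\mathrm{i}\,u^T\Xi v/q}.
\]
If $\Xi$ is invertible, each inner sum is $-1$, and the eigenvalue is $-(q^d-1)/(q-1)$. At least a quarter of all $\Xi$ are invertible, so $B$ has at least $k=\lceil n/4\rceil$ singular values that are at least $q^{d-1}$. By the Cauchy--Binet formula, the squares of the $k\times k$ minors of $B$ sum to at least $q^{2k(d-1)}$. There are at most $4^n\le4^{4k}$ such minors, so some $k\times k$ submatrix $B'$ has $|\det B'|^{1/k}\ge q^{d-1}/16$.

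Let $h=\max_D\min_x\|B'_Dx\|_1$, where $D$ ranges over sets of columns of $B'$ and $x$ over their colorings. Consider $w\in2^{-j}\mathbb{Z}^k$ with $j\ge1$, and let $D$ be the set of coordinates where $2^jw$ is odd. Adding $2^{-j}$ times an optimal coloring of $D$ moves $w$ into $2^{-j+1}\mathbb{Z}^k$, and changes $B'w$ by at most $2^{-j}h$ in $\ell_1$. By iterating and taking limits, we see that the integer translates of $\{w:\|B'w\|_1\le h\}$ cover $\R^k$. So the volume $(2h)^k/(k!\,|\det B'|)$ of this body is at least $1$, and
\[
h\ge\frac{k}{2e}\,|\det B'|^{1/k}\ge\frac{nq^{d-1}}{128e}\ge\frac{nq^{d-1}}{350}.
\]
The set $D$ attaining $h$ satisfies the lemma, since $\|B_Dx\|_1\ge\|B'_Dx\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a prime $q$ between $C_1K\sqrt{\log N}$ and twice this value, for a large absolute constant $C_1$, and let $d=\lfloor\sqrt{\log_qN}\rfloor$. Then $n\le N$, and $d\ge3$ for large $N$ because $K\le N^{1/10}$. By~\eqref{eq:mnt} and Lemma~\ref{lm:easy},
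\[
K\hdisc(A)\le O(K\sqrt{\log N})\cdot q^{d-2}\le q^{d-1}/1400 .
\]

The adversary inserts the columns of $A$ in the set $D$ from Lemma~\ref{lm:hard}, and then plays $n$ rounds. In each round it picks an independent uniformly random row $X$, deletes the columns in $S_X=\{Y\in D:\rank(X-Y)=1\}$, and then inserts them again. We have $|S_X|\le(q^d-1)^2/(q-1)\le2q^{2d-1}$, so there are at most $5nq^{2d-1}$ updates in total.

Fix a round. Let $x$ be the coloring at its start, let $x'$ be the coloring after its deletions, and let $c$ be the recourse of the round. Row $X$ of $E$ vanishes on $S_X$, and row $X$ of $B$ vanishes on $D\setminus S_X$. Therefore
\[
(B_Dx)_X=(A_Dx)_X-(A_{D\setminus S_X}x')_X+\eta\sum_{Y\in D\setminus S_X}E_{X,Y}\,(x'_Y-x_Y).
\]
The last term has absolute value at most $2|\eta|c$. Since $X$ is independent of $x$, Lemma~\ref{lm:hard} gives $\E|(B_Dx)_X|\ge q^{d-1}/350$. Taking absolute values and expectations, we obtain
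\[
\frac{q^{d-1}}{350}\le2\cdot\frac{q^{d-1}}{1400}+2|\eta|\,\E c .
\]
By Lemma~\ref{lm:easy}, $\E c\gtrsim q^{d-1+(d-1)(d-2)/2}=q^{d(d-1)/2}$.

Summing over the rounds, some fixed sequence of updates has expected total recourse $\Omega(nq^{d(d-1)/2})$. So the amortized recourse is $\Omega(q^{(d^2-5d+2)/2})$. Since $N<q^{(d+1)^2}$, this is $\Omega(\sqrt N\,q^{-7d/2})$. Finally, $q^d\le\exp(\sqrt{\ln N\ln q})$ and $\ln q\lesssim\log(K\log N)$, which gives the stated bound.
\end{proof}

\end{document}
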